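\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Independence is the hardest case:\\ optimal logistic regression with peer groups of any size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately individual and peer-group effects can be estimated from a single sample of a higher-order Ising model with covariates. For a hypergraph of bounded weighted degree, let $\I$ be the least efficient Fisher information for the peer effect among the models in which the nodes are \emph{independent}. Whenever $\I$ exceeds a constant multiple of $\ln n$, we give a polynomial-time estimator with error $O(1/\sqrt{\I})$ at every fixed temperature. We also prove a minimax lower bound of the same order. The constants depend neither on the hypergraph nor on the order $m$ of the interactions. If monomials are replaced by arbitrary bounded group payoffs, the same holds up to a factor $e^{O(\sqrt{\ln m})}$. Maximum pseudolikelihood can be inconsistent in this generality. The main tool is a comparison across temperatures: the variance of the energy at any fixed temperature is at least a constant times its variance at infinite temperature, for polynomials of every degree.
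\end{abstract}

\section{Introduction}

How much can one snapshot of a network tell us about the pull that groups exert on their members? Near independence, the answer is a variance computation. When the pull is strong, the network can lock into a collective state, and one may fear that peer effects then become indistinguishable from individual ones. Separating the two is an old difficulty~\cite{manski}. We show that, in a standard model, strong dependence creates no difficulty that is not already present at independence.

The model is that of Daskalakis, Dikkala and Panageas~\cite{ddp20}. Nodes $i\in[n]$ have covariates $x_i\in\mathbb R^d$, which form the rows of a matrix $X$. We observe one vector $y\in\{\pm1\}^n$ drawn from
\begin{equation}\label{eq:model}
P_{\theta,\beta}(y)\propto\exp\Big(\sum_i(\theta^\top x_i)y_i+\beta f(y)\Big).
\end{equation}
The function $f$ is known and $(\theta,\beta)$ is not. It is proved in~\cite{ddp20} that the maximum pseudolikelihood estimator (MPLE) has error $2^{O(m)}\sqrt{d/n}$. There, $f$ is a polynomial of degree $m$, each node carries bounded total weight, and the squared coefficients of degree $m$ sum to $\Omega(n)$. That paper asks whether the dependence on $m$ can be improved, and what happens for Lipschitz $f$.

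Behind both questions lies a more basic one. Given $f$ and $X$, what is the best possible error, and can it be reached efficiently? To our knowledge this has been answered only for pairwise interactions, up to a logarithmic factor~\cite{kddgd}. Our answer involves only the product measures $\mu_\theta=P_{\theta,0}$. Define
\begin{equation}\label{eq:info}
\I_R=\min_{\norm\theta\le R}\ \min_{a\in\mathbb R^d}\ \Var_{\mu_\theta}\big(f(y)-a^\top X^\top y\big).
\end{equation}
The inner minimum is the efficient Fisher information for $\beta$ at the point $(\theta,0)$.

\begin{theorem}[Informal]\label{thm:informal}
Let $f$ be a multilinear polynomial of any degree in which each node carries bounded total weight. Let the parameters and covariates be bounded and the design well conditioned. For a suitable constant $R$, if $\I_R\ge C\ln n$, then a polynomial-time algorithm estimates $(\theta,\beta)$ from one sample with error $O(1/\sqrt{\I_R})$, with probability $99\%$. Every estimator has worst-case error $\Omega(1/\sqrt{\I_R})$ over $\norm\theta\le R+1$. The constants do not depend on $f$. If $f$ is a sum of arbitrary bounded payoffs of groups of size at most $m$, the same holds up to factors $e^{O(\sqrt{\ln m})}$.
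\end{theorem}

\paragraph{Discussion of Main Result.}
The theorem reduces a question about a Gibbs measure, which may have phase transitions, to a second-moment computation for independent bits. It assumes nothing about the signs of the weights, the overlaps of the groups, or mixing. Section~\ref{sec:examples} carries out the computation in several cases. It recovers the rate of~\cite{ddp20}, finds a rate with no dependence on $m$ when groups overlap little, and finds the optimal rate for the edge--triangle random graph model.

General payoffs cover preferences such as a penalty on groups whose vote is close. These cannot be handled by expanding into monomials, which may multiply the weight of a group by a factor exponential in its size. Some group structure is needed, however: we show that the theorem is false for general Lipschitz $f$. A new estimator is needed too, since the MPLE can be inconsistent when $\I_R$ is of order $n$.

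The result has three limitations. The lower bound ranges over a ball of larger constant radius than the upper bound. When $\I_R=O(\ln n)$ we do not determine the rate, and show only that it is no better than $1/\sqrt{\ln n}$ for polynomials. For general payoffs we do not know whether the factor $e^{O(\sqrt{\ln m})}$ can be removed.

\paragraph{Techniques.}
We add randomness to the sample by letting each group reveal its members at a rate equal to its payoff. Conditioning on what has been revealed lowers $\beta$ by the elapsed time. This is a continuous-time form of the auxiliary variables of Swendsen--Wang and Edwards--Sokal~\cite{sw,es}. If the elapsed time is close to $\beta$, the remaining model is at high temperature, and we can maximize its exact likelihood. Reducing to high temperature by conditioning is an idea of~\cite{dddk}, who condition on sets chosen independently of the sample.

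The main task is to show that the hidden nodes still carry information. We follow the relative entropy between their law and a product measure, and prove that it cannot decay too fast. This gives Theorem~\ref{thm:variance}, the comparison of variances across temperatures. The argument rests on two-sided bounds for moment generating functions, which we derive from a bound on the third moment.

\subsection{More Related Work}
Pseudolikelihood is due to Besag~\cite{besag}. Its analysis from one sample on general graphs began with Chatterjee~\cite{chatterjee} and continued in~\cite{bm,gm,ddp19,dddk}. The closest predecessor of our theorem is by Kandiros, Dagan, Dikkala, Goel and Daskalakis~\cite{kddgd}. For pairwise models they give upper and lower bounds, adapted to the instance, through a mean-field quantity. For higher orders, Mukherjee, Son and Bhattacharya~\cite{msb} estimate $\beta$ alone. Miles and Bhattacharya~\cite{miles} treat inference on $\theta$ when neighborhoods have bounded size. Mukherjee, Sen and Wu~\cite{msw} give conditions for joint estimation by the MPLE in cubic models, and ask about higher orders.

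Our mixing bound uses localization~\cite{ce} and trickle-down along a localization~\cite{akv}. A Swendsen--Wang localization for pairwise models appears in~\cite{cjmyz}. Tail bounds for sums over overlapping groups are given in~\cite{glss}, and Bernstein inequalities for polynomials and for functions of bounded interaction in~\cite{ss,maurer}. We need bounds in both directions with the true variance, and we prove them here.

\section{Preliminaries}
All distributions are on $\{\pm1\}^n$ with $n\ge2$, and $\norm\cdot$ is the Euclidean norm. We write $y_J=(y_i)_{i\in J}$ and $\chi_J=\prod_{i\in J}y_i$. For a distribution $Q$ and a function $G$, let $Q[G]$ be the distribution proportional to $e^GQ$. A \emph{pinning} $\xi$ is a set $J$ together with values for $y_J$. The other nodes are \emph{free}, and $Q^\xi$ is $Q$ conditioned on $\xi$. Product measures may have pinned coordinates.

\subsection{Group Sums}
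A \emph{group sum} is a function $F=\sum_{e\in E}\phi_e$. Here $E$ is a finite family of nonempty subsets of $[n]$, with repetitions allowed. Each payoff $\phi_e$ depends only on $y_e$ and takes values in a given interval of length $w_e>0$. We say that $F$ has \emph{width} at most $\lambda$ if $\sum_{e\ni i}w_e\le\lambda$ for every $i$. With $m=\max|e|$, put
\[
\gamma=\begin{cases}1&\text{if each $\phi_e$ is $c_e\chi_e$ plus a constant,}\\ \sqrt{1+\ln m}&\text{otherwise,}\end{cases}
\qquad\qquad \kappa=37\gamma\lambda .
\]
The same $w_e,\lambda,\gamma$ remain valid after pinning. We treat a linear function as a sum over singleton groups, so adding one does not change $\gamma$. Additive constants play no role, and we normalize $0\le\phi_e\le w_e$.

The following forms of Shearer's inequality are standard.

\begin{lemma}\label{lem:shearer}
Let $\mu$ be a product measure and let $\sum_{e\ni i}w_e\le\lambda$ for all $i$. For every function $G$, all functions $\psi_e$ of $y_e$, and every distribution $Q$ with marginals $Q_e$,
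\begin{align}
\textstyle\sum_e w_e\Var_\mu(\E_\mu[G\mid y_e])&\le\lambda\Var_\mu G,\label{eq:a}\\
\textstyle\Var_\mu(\sum_e\psi_e)&\le\textstyle\lambda\sum_e\Var_\mu(\psi_e)/w_e,\label{eq:b}\\
\textstyle\sum_e w_e\KL(Q_e\|\mu_e)&\le\lambda\KL(Q\|\mu).\label{eq:c}
\end{align}
For any measure, product or not, the best constants in \eqref{eq:a} and \eqref{eq:b} are equal.
\end{lemma}
\begin{proof}
In terms of the Hoeffding decomposition $G=\sum_SG^{=S}$, the left side of \eqref{eq:a} is $\sum_{S\neq\emptyset}\E(G^{=S})^2\sum_{e\supseteq S}w_e$. Inequalities \eqref{eq:a} and \eqref{eq:b} bound the squared norms of an operator on centered functions and of its adjoint. For \eqref{eq:c}, the chain rule and convexity give $\KL(Q_e\|\mu_e)\le\sum_{i\in e}\E_Q\KL(Q(y_i\mid y_{<i})\|\mu_i)$. Multiply by $w_e$ and sum.
\end{proof}

\subsection{Assumptions}
\begin{assumption}[Bounded width]\label{as:width}
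The function $f$ is a group sum of width at most $1$. The algorithm knows the groups and their intervals, and can evaluate each payoff.
\end{assumption}
\begin{assumption}[Parameters and features]\label{as:features}
The true parameter $\eta_0=(\theta_0,\beta_0)$ lies in $\mathbb B=\{\norm\theta\le\Theta,\ |\beta|\le B\}$. Also $\norm{x_i}\le M$ for all $i$, and $X^\top X\succeq\sigma^2nI$. The positive constants $B,\Theta,M,\sigma$ are known.
\end{assumption}
The degree condition of~\cite{ddp20} gives width at most $2$, which becomes Assumption~\ref{as:width} after rescaling $\beta$. Taking traces shows that $d\le M^2/\sigma^2$, here as in~\cite{ddp20}, so we absorb $d$ into the constants. In statements about the model \eqref{eq:model}, the positive constants $c,C$ may depend on $B,\Theta,M,\sigma$. In statements about general group sums they are absolute. They may change from line to line. By \eqref{eq:b}, $f$ has variance at most $\sum_ew_e\le n$ under every product measure. In particular $\I_R\le n$.

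\subsection{The Pinning Process}
Let $F=\sum_e\phi_e$ be a group sum. Given $y$, let each group $e$ ring independently at rate $\phi_e(y)$. Let $J_t$ be the union of the groups that have rung by time $t$, and let $\xi_t=(J_t,y_{J_t})$. We call this the \emph{pinning process of $F$}. We have
\[
\Pr[J_t=J\mid y]=e^{-tF(y)}\sum_{E'\subseteq E:\ \bigcup E'=J}\ \prod_{e\in E'}\big(e^{t\phi_e(y)}-1\big),
\]
and the sum depends only on $y_J$. Therefore
\begin{equation}\label{eq:posterior}
\text{if } y\sim Q,\text{ then the law of $y$ given $\xi_t$ is } Q[-tF]^{\xi_t}.
\end{equation}
For functions $\Phi_t$ that are smooth in $t$, the definition of the process gives
\begin{equation}\label{eq:dynkin}
\frac{d}{dt}\E\,\Phi_t(J_t,y)=\E\Big[\partial_t\Phi_t(J_t,y)+\sum_e\phi_e(y)\big(\Phi_t(J_t\cup e,y)-\Phi_t(J_t,y)\big)\Big].
\end{equation}

If $y\sim\nu[sF]$ with $\nu$ a product measure, then the free nodes are independent given $\xi_s$. At high temperature they retain a fixed share of every variance, whatever the sizes of the groups. The proof is in Appendix~\ref{app:proofs}.

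\begin{lemma}[High temperature]\label{lem:gap}
Let $F$ have width at most $\lambda$, let $\nu$ be a product measure, and let $0\le s<1/\lambda$. If $y\sim\nu[sF]$, then every function $G$ satisfies
\[
\E\Var_{\nu^{\xi_s}}G\ \ge\ (1-s\lambda)\Var_{\nu[sF]}G .
\]
\end{lemma}

\subsection{Pinned Likelihood: Gradient and Hessian}
Let $T(y)=(X^\top y,f(y))$. For a real number $b$, called an \emph{anchor}, let $\xi^b$ be the result of running the pinning process of $\operatorname{sign}(b)f$ for time $|b|$. By \eqref{eq:posterior}, under $P_{\theta,\beta}$ the law of $y$ given $\xi^b$ is $P^{\xi^b}_{\theta,\beta-b}$. The \emph{pinned log-likelihood} is
\[
\ell_b(\theta,\beta)=\E\big[\ln P^{\xi^b}_{\theta,\beta-b}(y)\ \big|\ y\big].
\]
It is concave. Its gradient is
\begin{equation}\label{eq:grad}
\nabla\ell_b(\theta,\beta)=\E[T(y)-T(y')\mid y],\qquad y'\sim P^{\xi^b}_{\theta,\beta-b},
\end{equation}
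and $\norm{T(y)-T(y')}\le(2M+1)n$. Its Hessian at $\eta_0$ is $-V_b$, where
\[
V_b=\E[\Sigma_b\mid y]\quad\text{and}\quad \Sigma_b=\text{the covariance of $T$ under }P^{\xi^b}_{\theta_0,\beta_0-b}.
\]
We prove two facts about these functions.
\begin{enumerate}
\item[(I)] No $\ell_b$ rises much above $\ell_b(\eta_0)$. For anchors near $\beta_0$, it falls quadratically in the norm given by $V_b$ (Section~\ref{sec:conc}).
\item[(II)] For one anchor near $\beta_0$, the least eigenvalue of $V_b$ is at least $e^{-C\gamma}\I_R$ (Section~\ref{sec:concave}).
\end{enumerate}

\section{Maximum Pinned Likelihood: Concentration and Strong Concavity}
Put $A=2e^{B/2}\cosh(M\Theta)/\sigma$ and $R=\Theta+AB$. Recall that $\gamma=1$ for sums of monomials of any degree.

\begin{theorem}[Main (Formal)]\label{thm:main}
Suppose that Assumptions~\ref{as:width} and~\ref{as:features} hold.
\begin{enumerate}
\item[(a)] There is a constant $C=C(B,\Theta,M,\sigma)$ and a randomized algorithm, with running time polynomial in $n$ and $|E|$, with the following property. If $\I_R\ge e^{C\gamma}\ln n$, then from one sample of $P_{\eta_0}$ it returns $\hat\eta$ such that, with probability at least $99\%$,
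\[
\norm{\hat\eta-\eta_0}\le e^{C\gamma}/\sqrt{\I_R}.
\]
\item[(b)] For every $r\ge0$ there is $c=c(B,r,M,\sigma)>0$ with the following property. For every estimator $\hat\beta$ there is a parameter with $\norm\theta\le r+1$ and $|\beta|\le B$ at which, with probability at least $45\%$,
\[
|\hat\beta-\beta|\ge c\min\{1/\gamma,\ 1/\sqrt{\I_r}\}.
\]
\end{enumerate}
\end{theorem}

\subsection{Concentration Results (I)}\label{sec:conc}
In the next two lemmas $\mu$ is a product measure and $H$ is a group sum with parameters $\lambda,\gamma,\kappa$. We write
\[
\bar H=H-\E_\mu H,\qquad v=\Var_\mu H,\qquad \Lambda(s)=\ln\E_\mu e^{s\bar H},
\]
\[
D(s)=\KL(\mu[sH]\,\|\,\mu)=s\Lambda'(s)-\Lambda(s).
\]
Both lemmas are proved in Appendix~\ref{app:proofs}. It matters that $v$ is the true variance. We will apply them to $f-a^\top X^\top y$, where the summands may largely cancel.

\begin{lemma}[Third moment]\label{lem:third}
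$|\E_\mu\bar H^3|\le\kappa v$.
\end{lemma}

\begin{lemma}[Moment generating function]\label{lem:mgf}
\leavevmode
\begin{enumerate}
\item[(a)] For every real $s$, $\ \Lambda(s)\ge s^2v/(2+2\kappa|s|)$.
\item[(b)] If $P=\mu[F]$ for a group sum $F$ of width at most $\lambda'<1$, then for every real $s$,
\[
\ln\E_Pe^{s(H-\E_PH)}\ge\frac{(1-\lambda')\,s^2\Var_PH}{2+2\kappa|s|}.
\]
\item[(c)] There are absolute constants $C_0$ and $c_0\le1/16$, with $4C_0c_0\le1$, such that for $0\le s\le2c_0/\kappa$ both $\Lambda(s)$ and $D(s)$ lie between $(1-C_0\kappa s)s^2v/2$ and $(1+C_0\kappa s)s^2v/2$. In particular both are at most $s^2v$.
\end{enumerate}
\end{lemma}

We return to the model. For $\norm a\le A$, the function $H_a=f-a^\top X^\top y$ has width at most $1+2MA$. Define the set of anchors by
\[
\delta_0=\frac{c_0}{37\gamma(1+2MA)},\qquad \mathcal G=\tfrac12\delta_0\mathbb Z\cap[-B,B].
\]
Then $\delta_0\le1/16$ and $|\mathcal G|\le C\gamma$.

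\begin{lemma}[Property (I)]\label{lem:I}
There is a constant $C_1$ such that, with $\tau=C_1\ln n$, the following hold with probability at least $99.6\%$ for all $b\in\mathcal G$ and all $\eta_0+u\in\mathbb B$:
\begin{align}
\ell_b(\eta_0+u)-\ell_b(\eta_0)&\le\tau,\label{eq:I1}\\
\ell_b(\eta_0+u)-\ell_b(\eta_0)&\le C\gamma^2-\frac c\gamma\,u^\top V_bu\qquad\text{if }|b-\beta_0|\le\tfrac12.\label{eq:I2}
\end{align}
\end{lemma}
\begin{proof}
A conditional likelihood ratio has mean one. By Jensen's inequality, $\E e^{\ell_b(\eta)-\ell_b(\eta_0)}\le1$ for fixed $b$ and $\eta$. Apply Markov's inequality and take a union bound over $\mathcal G$ and a $(1/n)$-net of $\mathbb B$. There are at most $n^C$ pairs, and each $\ell_b$ is $(2M+1)n$-Lipschitz. This gives \eqref{eq:I1} with probability $99.8\%$.

For \eqref{eq:I2}, let $\bar T=T(y)-\E[T\mid\xi^b]$ and $W_b=\bar T^\top\Sigma_b^{+}\bar T$, where $\Sigma_b^+$ is the pseudoinverse. Then $\E W_b\le d+1$. Put $q=u^\top\Sigma_bu$. Since $\bar T$ lies in the range of $\Sigma_b$, we have $u^\top\bar T\le\sqrt{W_bq}$. The group sum $u^\top T$ has width at most $2B+4M\Theta$. Lemma~\ref{lem:mgf}(b), applied conditionally on $\xi^b$ with $\lambda'=1/2$, bounds the conditional log-likelihood ratio:
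\[
u^\top\bar T-\ln\E\big[e^{u^\top\bar T}\mid\xi^b\big]\le\sqrt{W_bq}-\frac{2c}{\gamma}q\le\frac{\gamma W_b}{4c}-\frac c\gamma q .
\]
Average over $\xi^b$ given $y$. With probability $99.8\%$, Markov's inequality gives $\E[W_b\mid y]\le500|\mathcal G|(d+1)$ for every $b$, and \eqref{eq:I2} follows.
\end{proof}

\subsection{Strong Concavity (II)}\label{sec:concave}
We first compare relative entropy, energy and variance.

\begin{lemma}\label{lem:compare}
In the setting of Lemma~\ref{lem:mgf}, let $0<\delta\le c_0/\kappa$ and $s\ge\delta$. For a distribution $Q\ll\mu$, put $D_Q=\KL(Q\|\mu)$, $K=\KL(Q\|\mu[sH])$ and $U=\E_QH-\E_\mu H$. Then
\[
\delta^2v\le36D_Q+6K\qquad\text{and}\qquad\delta U\le12D_Q+K.
\]
If $s=\delta$, then also $D_Q\le2K+4\delta^2v$.
\end{lemma}
\begin{proof}
The variational formula for relative entropy and Lemma~\ref{lem:mgf}(c) give
\begin{equation}\label{eq:dv}
U\le D_Q/r+rv\qquad(0<r\le2\delta).
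\end{equation}
We have $K=D_Q-sU+\Lambda(s)$, and Lemma~\ref{lem:mgf}(a) gives $\Lambda(s)\ge s\delta v/3$. Taking $r=\delta/6$ in \eqref{eq:dv} yields $s\delta v/6\le K+6sD_Q/\delta$. Since $s\ge\delta$, this proves the first claim. Substituting it into \eqref{eq:dv} with the same $r$ proves the second. If $s=\delta$, take $r=2\delta$ to get $D_Q\le K+\delta U\le K+D_Q/2+2\delta^2v$.
\end{proof}

\paragraph{Relative entropy along the process.}
Let $\nu$ be a product measure, $F$ a group sum and $L$ a linear function. Let $H=F-L$, viewed as the groups of $F$ together with singletons, have parameters $\lambda,\gamma,\kappa$. Fix $\beta>0$ and put $P=\nu[\beta F]$. For $t\in[0,\beta]$ write
\[
s=\beta-t,\qquad \nu_s=\nu[sL].
\]
Then $\nu_s$ is a product measure and $P[-tF]=\nu_s[sH]$. Draw $y$ from an arbitrary distribution $Q\ll\nu$, and run the pinning process of $F$. With $Q_t=Q[-tF]$, define
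\[
\mathcal D(t)=\E\KL\big(Q_t^{\xi_t}\,\|\,\nu_s^{\xi_t}\big),\qquad
\mathcal U(t)=\E\big[H(y)-\E_{\nu_s^{\xi_t}}H\big].
\]

\begin{lemma}[Entropy flow]\label{lem:flow}
$\mathcal D'(t)\ge-\lambda\mathcal D(t)-\mathcal U(t)$.
\end{lemma}
\begin{proof}
Apply \eqref{eq:dynkin} to $\Phi_t(J,y)=\ln Q_t(y\mid y_J)-\ln\nu_s(y\mid y_J)$. Condition on $\xi_t=\xi$, and abbreviate $\tilde Q=Q_t^\xi$ and $\tilde\nu=\nu_s^\xi$. By \eqref{eq:posterior}, $y$ has law $\tilde Q$. The time derivative of $\ln Q_t(y\mid y_J)$ has conditional mean zero. That of $-\ln\nu_s(y\mid y_J)$ has conditional mean $\E_{\tilde Q}L-\E_{\tilde\nu}L$.

When $e$ rings, $\Phi_t$ changes by $-\ln r_e$, where $r_e=d\tilde Q_e/d\tilde\nu_e$. Since $r\ln r-r+1\ge0$ and $\phi_e\le w_e$, inequality \eqref{eq:c} gives
\begin{align*}
\sum_e\E_{\tilde Q}[\phi_e\ln r_e]
&=\sum_e\E_{\tilde\nu}\big[\phi_e(r_e\ln r_e-r_e+1)\big]+\E_{\tilde Q}F-\E_{\tilde\nu}F\\
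&\le\lambda\KL(\tilde Q\|\tilde\nu)+\E_{\tilde Q}F-\E_{\tilde\nu}F .
\end{align*}
Combine the terms and average over $\xi$.
\end{proof}

\begin{theorem}[Variance comparison]\label{thm:variance}
For every product measure $\mu$, every group sum $H$ of width at most $\lambda$, and every real $\beta$,
\[
\Var_{\mu[\beta H]}H\ \ge\ e^{-C\gamma\lambda|\beta|}\,\Var_\mu H ,
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Assume $\beta>0$, replacing $H$ by $-H$ if necessary. We claim that
\begin{equation}\label{eq:sym}
\Lambda(s)\le(1+C\kappa s)D(s)\qquad\text{for all }s>0.
\end{equation}
For $s\le\delta:=c_0/\kappa$ this follows from Lemma~\ref{lem:mgf}(c). For $s\ge\delta$, apply Lemma~\ref{lem:compare} to $Q=\mu[sH]$, for which $K=0$ and $U=\Lambda'(s)$. It gives $\Lambda(s)\le s\Lambda'(s)\le12sD(s)/\delta$.

By \eqref{eq:sym}, $\Lambda'(s)=(D(s)+\Lambda(s))/s\le(2/s+C\kappa)D(s)$. The same holds under every pinning of $\mu$. Now use Lemma~\ref{lem:flow} with $\nu=\mu$, $F=H$, $L=0$ and $Q=\mu[\beta H]$. We get $\mathcal D'(t)\ge-(2/s+C\kappa)\mathcal D(t)$, where $s=\beta-t$. Hence
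\[
\mathcal D(t)/s^2\ge e^{-C\kappa\beta}D(\beta)/\beta^2 .
\]
As $t\to\beta$, the left side tends to $\frac12\E\Var(H\mid\xi_\beta)\le\frac12\Var_{\mu[\beta H]}H$. On the right, \eqref{eq:sym} and Lemma~\ref{lem:mgf}(a) give $D(\beta)/\beta^2\ge\frac12e^{-C\kappa\beta}v$.
\end{proof}

The example $H=\sum_iy_i$ shows that exponential decay in $|\beta|$ is necessary. For estimation we need a version that holds for almost every sample. We obtain it by letting $Q$ differ from $P$.

\begin{lemma}\label{lem:robust}
In the setting of Lemma~\ref{lem:flow}, let $c_0/(2\kappa)\le\delta\le c_0/\kappa$ and $\delta\le\beta$. Write $\xi=\xi_{\beta-\delta}$. Then
\[
\E\Var_{\nu[\delta F]^{\xi}}H\ \ge\ c\,e^{-C\kappa\beta}\Var_{\nu[\beta L]}H-\KL(Q\|P)/\delta^2 .
\]
\end{lemma}
\begin{proof}
Let $K_0=\KL(Q\|P)$. The law of $\xi_t$ given $y$ is the same under $Q$ and $P$. The chain rule therefore gives $\E\KL(Q_t^{\xi_t}\,\|\,\nu_s[sH]^{\xi_t})\le K_0$ for every $t$.

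We apply Lemma~\ref{lem:compare} conditionally on $\xi_t$ and average. For $t\le\beta-\delta$, its second inequality and Lemma~\ref{lem:flow} give
\[
(\mathcal D+K_0)'\ge-(\lambda+12/\delta)(\mathcal D+K_0)\ge-C\kappa(\mathcal D+K_0).
\]
Use its third inequality at time $\beta-\delta$ and its first at time $0$. This yields
\[
3K_0+4\delta^2\,\E\Var_{\nu_\delta^\xi}H\ \ge\ \mathcal D(\beta-\delta)+K_0\ \ge\ e^{-C\kappa\beta}\,\frac{\delta^2}{36}\Var_{\nu_\beta}H .
\]
Finally, $\nu[\delta F]^\xi=\nu_\delta^\xi[\delta H]$ and $\kappa\delta\le c_0$. By Theorem~\ref{thm:variance}, the variance of $H$ under this measure is at least an absolute constant times $\Var_{\nu_\delta^\xi}H$.
\end{proof}

\begin{lemma}[Property (II)]\label{lem:II}
There are constants $C_2,C_3$ and an anchor $b^*\in\mathcal G$ with $|b^*-\beta_0|\le\delta_0$ such that the following holds. If $\I_R\ge e^{C_3\gamma}\ln n$, then $V_{b^*}\succeq e^{-C_2\gamma}\I_R\,I$ with probability at least $99.6\%$.
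\end{lemma}
\begin{proof}
By symmetry assume $\beta_0\ge0$. If $\beta_0\le\delta_0$, take $b^*=0$. Otherwise choose $b^*\in\mathcal G$ with $\beta_0-b^*\in[\delta_0/2,\delta_0]$. Put $\delta=\beta_0-b^*$ and $V=V_{b^*}$. We split the directions $u=(u_\theta,u_\beta)$ into two classes.

\emph{Directions with $\norm{u_\theta}\ge A|u_\beta|$.} Given $\xi^{b^*}$, draw a configuration from the true conditional law and run the pinning process for a further time $\delta$. The law given the resulting pinning is a pinning of $\mu_{\theta_0}$. Under it, the variance of $u^\top T$ is at least
\[
\frac{1}{2\cosh^{2}(M\Theta)}\sum_{i\text{ free}}(u_\theta^\top x_i)^2-u_\beta^2\,n .
\]
Each node stays free through both stages with probability at least $e^{-b^*}e^{-\delta}\ge e^{-B}$. By the law of total variance, for every $y$,
\[
u^\top Vu\ge n\big(2\norm{u_\theta}^2/A^2-u_\beta^2\big)\ge n\norm u^2/(1+A^2).
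\]
This suffices because $\I_R\le n$.

\emph{Directions $u=(-a,1)$ with $\norm a\le A$.} Here $u^\top T=H_a$. Take $\nu=\mu_{\theta_0}$, $F=f$ and $L=a^\top X^\top y$. Then
\[
\nu[\beta_0L]=\mu_{\theta_0+\beta_0a}\qquad\text{and}\qquad P_{\eta_0}=\mu_{\theta_0+\beta_0a}[\beta_0H_a].
\]
Since $\norm{\theta_0+\beta_0a}\le R$, the variance of $H_a$ under this product measure is at least $\I_R$. If $b^*=0$, nothing is pinned, and Theorem~\ref{thm:variance} gives $u^\top Vu\ge e^{-C\gamma}\I_R$.

Otherwise Lemma~\ref{lem:robust} shows that, for some $\epsilon=e^{-C\gamma}$ and every law $Q$ of $y$,
\[
\E_Q[u^\top Vu]\ge2\epsilon\I_R-\KL(Q\|P_{\eta_0})/\delta^2 .
\]
Let $p$ be the probability of the event $u^\top Vu\le\epsilon\I_R$. If $p>0$, let $Q$ be $P_{\eta_0}$ conditioned on this event, so that $\KL(Q\|P_{\eta_0})=\ln(1/p)$. We conclude that $p\le\exp(-\delta^2\epsilon\I_R)$.

The operator norm of $V$ is at most $Cn^2$. A net of $n^C$ values of $a$ therefore controls $u^\top Vu$ for all $\norm a\le A$ up to an additive $1$. If $C_3$ is large, a union bound gives $u^\top Vu\ge\epsilon\I_R/2$ for all these $u$, with probability $99.6\%$. Since $\norm u^2\le1+A^2$, the lemma follows.
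\end{proof}

\paragraph{Putting it all together.}
For $b\in\mathcal G$ let $\mathbb B_b=\mathbb B\cap\{|\beta-b|\le1/8\}$ and $\mathbb S_b=\mathbb B\cap\{|\beta-b|=1/8\}$. The estimator has two steps.
\begin{enumerate}
\item For each $b\in\mathcal G$, compute $\mathrm{gap}_b=\max_{\mathbb B_b}\ell_b-\max_{\mathbb S_b}\ell_b$ to within $1$. The gap is $+\infty$ if $\mathbb S_b$ is empty. Select any $b$ whose computed gap exceeds $\tau+1$. If there is none, return $0$.
\item Return a point $\hat\eta\in\mathbb B_b$ that maximizes $\sum_{b'\in\mathcal G:\,|b'-b|\le1/4}\ell_{b'}$ over $\mathbb B_b$ to within $1$.
\end{enumerate}
Appendix~\ref{app:sgd} carries out both steps in polynomial time, with probability $99.9\%$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Assume the events of Lemmas~\ref{lem:I} and~\ref{lem:II}. We have $\eta_0\in\mathbb B_{b^*}$, and every point of $\mathbb S_{b^*}$ is at distance at least $1/16$ from $\eta_0$. By \eqref{eq:I2},
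\[
\mathrm{gap}_{b^*}\ge(c/\gamma)e^{-C_2\gamma}\I_R-C\gamma^2>\tau+2,
\]
provided that the constant in the theorem is large. So some anchor $b$ is selected, and it has $\mathrm{gap}_b>\tau$.

We claim that $\eta_0\in\mathbb B_b$. If not, let $\eta'$ maximize $\ell_b$ over $\mathbb B_b$. The segment from $\eta'$ to $\eta_0$ meets $\mathbb S_b$. By concavity and \eqref{eq:I1}, the value of $\ell_b$ there is at least $\min\{\ell_b(\eta'),\ell_b(\eta_0)\}\ge\ell_b(\eta')-\tau$. This contradicts $\mathrm{gap}_b>\tau$.

Hence every anchor in Step 2 is within $3/8$ of $\beta_0$, and $b^*$ is one of them. Summing \eqref{eq:I2} over these anchors gives
\[
-1\le\sum_{b'}\big(\ell_{b'}(\hat\eta)-\ell_{b'}(\eta_0)\big)\le C\gamma^3-\frac c\gamma e^{-C_2\gamma}\I_R\norm{\hat\eta-\eta_0}^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\theta$ and $a$ attain $\I_r$. Up to a constant, $a^\top X^\top y$ is an orthogonal projection of $f$ in $L^2(\mu_\theta)$, so its variance is at most $n$. Hence $\norm a\le\cosh(Mr)/\sigma$, and $H_a$ has bounded width.

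Take $s=2c\min\{1/\gamma,1/\sqrt{\I_r}\}$ with $c$ small. Both $(\theta,0)$ and $(\theta-sa,s)$ are admissible, and $P_{\theta-sa,s}=\mu_\theta[sH_a]$. By Lemma~\ref{lem:mgf}(c), its relative entropy from $\mu_\theta$ is at most $s^2\I_r\le1/50$. By Pinsker's inequality the two laws are within $1/10$ in total variation. Under one of them, $\hat\beta$ therefore errs by at least $s/2$ with probability at least $45\%$.
\end{proof}

\subsection{Examples and Limits}\label{sec:examples}
Subtracting a linear function does not change the Hoeffding components indexed by sets of size at least two. Their total variance is thus a lower bound for the inner minimum in \eqref{eq:info}. Below, $r$ is any fixed radius and $\varrho=\cosh^{-2}(Mr)$, so that $\Var_{\mu_\theta}(y_i)\ge\varrho$ for $\norm\theta\le r$.

\paragraph{The setting of~\cite{ddp20}.}
Let $f=\sum_ec_e\chi_e$, with distinct groups, have degree $m\ge2$. The top components give $\I_r\ge\varrho^m\sum_{|e|=m}c_e^2$. If this sum is $\Omega(n)$, we recover the rate $2^{O(m)}/\sqrt n$.

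\paragraph{Large groups.}
Let $f=\sum_ec_e\chi_e$, and suppose that each group contains two nodes that lie together in no other group. The components containing this pair come from $\chi_e$ alone and have total variance at least $\varrho^2c_e^2$. Taking $\theta=0$ for the upper bound, we get $\varrho^2\sum_ec_e^2\le\I_r\le\sum_ec_e^2$. Once $\sum_ec_e^2\ge C\ln n$, the optimal rate is $(\sum_ec_e^2)^{-1/2}$, whatever the sizes of the groups.

\paragraph{The edge--triangle model.}
Let the nodes be the $\binom N2$ possible edges of a graph on $N$ vertices, with $x_i=1$. Let $f$ be the number of triangles divided by $N$. Expanding each triangle $\prod(1+y_i)/2$ into monomials gives width at most $1$. By symmetry, the linear component of $f$ is a multiple of $\sum_iy_i$ up to a constant. Each higher component comes from one triangle, and each triangle contributes variance of order $N^{-2}$. So $\I_r$ is of order $N$, and the optimal rate for joint estimation is $N^{-1/2}$. This includes the ferromagnetic regime, where the pseudolikelihood is ill conditioned~\cite{msw}.

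\paragraph{Pseudolikelihood does not suffice.}
Let $n$ be even, $x_i=1$, and $f=\frac14(\chi_{[n]}+\sum_jy_{2j-1}y_{2j})$. The width is $1$, and $\I_r$ is of order $n$, so our estimator has error $O(n^{-1/2})$. For $i\in\{2j-1,2j\}$, the conditional probability of the observed $y_i$ is an increasing function of $\theta y_i+\frac\beta4(\chi_{[n]}+y_{2j-1}y_{2j})$. Each bracket equals $0$ or $2\chi_{[n]}$. Unless all brackets vanish, which is exponentially unlikely, the pseudolikelihood is strictly monotone in $\beta$. The MPLE over $\mathbb B$ then returns $\beta=\pm B$, whatever $\beta_0$ is.

\paragraph{A Lipschitz condition does not suffice.}
Let $n$ be even, $x_i=(-1)^i$, and $f=-\frac12|\sum_iy_i|$. Changing one coordinate changes $f$ by at most $1$. Under $\mu_\theta$ the sum $\sum_iy_i$ is centered and uncorrelated with $\sum_ix_iy_i$. The central limit theorem, with convergence of second moments, shows that $\I_r$ is of order $n$. In the submodel $\theta=0$, however, $\sum_iy_i$ is sufficient for $\beta$. For $\beta>0$ its law converges in total variation to the law on $2\mathbb Z$ proportional to $e^{-\beta|k|/2}$. These limits are mutually absolutely continuous, so no estimator of $\beta$ is consistent.

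\section{Conclusion}
For peer-group effects of bounded width, the worst-case difficulty of estimation from one sample is already visible at independence, and an efficient estimator matches it. Three questions remain.
\begin{itemize}
\item Does Lemma~\ref{lem:third} hold with $\kappa=O(\lambda)$ for all payoffs? This is the only place where $m$ enters.
\item Can the condition $\I_R\ge C\ln n$ be weakened to $\I_R\to\infty$?
\item What is the optimal rate when several peer functions have unknown coefficients? Our proof writes the true model as a tilt of a product measure in the direction being tested, which uses that there is only one.
\end{itemize}

\appendix
\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Let $\alpha(s)$ be the least constant that can replace $\lambda$ in \eqref{eq:a} for all pinnings of $\nu[sF]$. It is a maximum of finitely many generalized eigenvalues, and is continuous in $s$. Put $z(s)=\exp(-\int_0^s\alpha)$.

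Let $P$ be any pinning of $\nu[sF]$, let $y\sim P$, and let $\mathcal V(t)=\E\Var(G\mid\xi_t)$. Apply \eqref{eq:dynkin} to
\[
\Phi_t(J,y)=\big(G(y)-\E_{P[-tF]}[G\mid y_J]\big)^2 .
\]
The term $\partial_t\Phi_t$ has mean zero. Write $\tilde P=P[-tF]^{\xi_t}$, which is a pinning of $\nu[(s-t)F]$. Then
\[
\mathcal V'(t)=-\E\sum_e\E_{\tilde P}\Big[\phi_e\big(\E_{\tilde P}[G\mid y_e]-\E_{\tilde P}G\big)^2\Big]\ge-\alpha(s-t)\mathcal V(t).
\]
Hence $\E\Var(G\mid\xi_s)\ge z(s)\Var_PG$.

It remains to bound $z$. The law of $y$ given $\xi_s$ is a product measure. For $G=\sum_e\psi_e$, inequality \eqref{eq:b} gives
\[
z(s)\Var_PG\le\lambda\sum_e\E\Var(\psi_e\mid\xi_s)/w_e\le\lambda\sum_e\Var_P(\psi_e)/w_e .
\]
By the last sentence of Lemma~\ref{lem:shearer}, $\alpha(s)z(s)\le\lambda$. That is, $z'\ge-\lambda$, and so $z(s)\ge1-\lambda s$.
\end{proof}

For the third moment, write $H^{(k)}=\sum_{e\ni k}\phi_e$. This function takes values in $[0,\lambda]$, and $H-H^{(k)}$ does not depend on $y_k$. In the next two proofs, expectations over $y$ are under $\mu$ and a bar denotes centering. The following lemma adapts the idea of Glaeser's inequality~\cite{glaeser}: a nonnegative function with bounded second derivative has a small derivative wherever it is small.

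\begin{lemma}\label{lem:glaeser}
Let $g_k=\E[(\bar H^{(k)})^2\mid y_k]-\E(\bar H^{(k)})^2$. Then $\sum_k\E g_k^2\le96\lambda^2v$.
\end{lemma}
\begin{proof}
Put $u_k=g_k/(24\lambda^2)$. These variables are independent and centered, with $|u_k|\le1/24$. For $S\subseteq[n]$ let $u_S=\sum_{k\in S}u_k$ and $q(S)=\sum_{k\in S}\E u_k^2$, and let $q=q([n])$. Define $a_{ee'}=\E[\bar\phi_e\bar\phi_{e'}u_{e\cap e'}]$. Then
\[
\sum_{e,e'}a_{ee'}=\sum_k\E[u_k(\bar H^{(k)})^2]=24\lambda^2q .
\]

Call $e$ \emph{heavy} if $q(e)>1$, and \emph{light} otherwise. Conditioning on $y_{e'}$ gives
\[
|a_{ee'}|\le w_{e'}\Var(\E[\phi_e\mid y_{e'}])^{1/2}q(e\cap e')^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:a}, $\sum_{e'}|a_{ee'}|\le\lambda w_e\sqrt{q(e)}$. Since $\sum_ew_eq(e)\le\lambda q$, the pairs with a heavy member contribute at most $2\lambda^2q$. The heavy groups have total weight at most $\lambda q$, so by \eqref{eq:b} their sum has variance at most $\lambda^2q$. The sum of the light groups therefore has variance at most $2v+2\lambda^2q$.

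Let $\rho_S=\prod_{k\in S}(1+u_k)^{-1}$. We claim that
\begin{equation}\label{eq:rho}
\E|\rho_S-1+u_S|\le8q(S)\qquad\text{if }q(S)\le1 .
\end{equation}
Indeed, $0\le(1+u_k)^{-1}-(1-u_k)\le2u_k^2$. So $\rho_S-\prod_{k\in S}(1-u_k)$ is nonnegative, with mean at most $e^{2q(S)}-1\le7q(S)$. By orthogonality, $\prod_{k\in S}(1-u_k)-1+u_S$ has second moment at most $e^{q(S)}-1-q(S)\le q(S)^2$. This proves \eqref{eq:rho}.

Now expand a nonnegative quantity. In the term indexed by $(e,e')$, the factors with $k\notin e\cup e'$ integrate to one, so
\begin{align*}
0&\le\E\Big[\prod_k(1+u_k)\Big(\sum_{e\text{ light}}\bar\phi_e\rho_e\Big)^2\Big]
=\sum_{e,e'\text{ light}}\E[\bar\phi_e\bar\phi_{e'}\rho_{e\cap e'}]\\
&\le2v+2\lambda^2q-\sum_{e,e'\text{ light}}a_{ee'}+8\sum_{e,e'}w_ew_{e'}q(e\cap e').
\end{align*}
The last sum is at most $\lambda^2q$. Altogether $24\lambda^2q\le2v+12\lambda^2q$. Hence $\sum_k\E g_k^2=576\lambda^4q\le96\lambda^2v$.
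\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:third}]
Fix an order of the nodes. Let $\Delta_kG=\E[G\mid y_{\le k}]-\E[G\mid y_{<k}]$ and $d_k=\Delta_kH=\Delta_kH^{(k)}$. Then $|d_k|\le\lambda$, $\sum_k\E d_k^2=v$, and
\[
\E\bar H^3=\sum_k\E d_k^3+3\sum_{k<i}\E[d_kd_i^2].
\]
For $k<i$, the function $d_i-\Delta_iH^{(k)}$ does not depend on $y_k$, so its square is orthogonal to $d_k$. Thus
\begin{equation}\label{eq:split}
\E[d_kd_i^2]=2\E[d_kd_i\,\Delta_iH^{(k)}]-\E[d_k(\Delta_iH^{(k)})^2].
\end{equation}
We have $\Delta_i\phi_e=0$ for $i\notin e$, and $\E[d_kd_i\Delta_i\phi_e]=\E[d_kd_i\phi_e]$. So the first terms on the right of \eqref{eq:split} sum to
\[
\sum_e\E\Big[\phi_e\Big(\Big(\sum_{i\in e}d_i\Big)^2-\sum_{i\in e}d_i^2\Big)\Big].
\]
Each summand is a difference of two numbers in $[0,w_e\sum_{i\in e}\E d_i^2]$. The total is therefore at most $\lambda v$ in absolute value. We obtain
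\begin{equation}\label{eq:gamma}
|\E\bar H^3+3\Gamma|\le4\lambda v,\qquad\text{where}\quad\Gamma=\sum_k\E\big[d_k\Var(H^{(k)}\mid y_{\le k})\big].
\end{equation}

\emph{Monomials.} Here $H^{(k)}$ is a constant plus $y_k$ times a function of the other nodes. Its conditional variance does not depend on $y_k$, so $\Gamma=0$.

\emph{General payoffs.} Let $h_k=\E[\bar H\mid y_k]$ and $v_1=\sum_k\E h_k^2\le v$. By Lemma~\ref{lem:glaeser} and $|h_k|\le\lambda$,
\begin{equation}\label{eq:levelone}
\Big|\sum_k\E\big[h_k\Var(H^{(k)}\mid y_k)\big]\Big|=\Big|\sum_k\E[h_kg_k]-\sum_k\E h_k^3\Big|\le11\lambda\sqrt{v\,v_1}.
\end{equation}
The same bound holds under every pinning $\zeta$ of $\mu$, with the corresponding values $v(\zeta)$ and $v_1(\zeta)$.

Order the nodes by independent exponential times $t_k$ of mean one, and let $\zeta_t$ pin the nodes with $t_k\le t$. Each free node is revealed at rate one. So the average of $\Gamma$ over the order is the integral over $t$ of the expectation of the sum in \eqref{eq:levelone} under $\mu^{\zeta_t}$. In the same way, $\int_0^\infty\E v_1(\zeta_t)\,dt=\sum_k\E d_k^2=v$. The nonzero Hoeffding components of $H$ involve at most $m$ nodes each, so
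\[
\int_0^\infty\E v(\zeta_t)\,dt=\sum_{S\ne\emptyset}\E(H^{=S})^2\cdot\E\max_{k\in S}t_k\le(1+\ln m)\,v .
\]
By Cauchy--Schwarz, the average of $\Gamma$ is at most $11\lambda\gamma v$ in absolute value. Averaging \eqref{eq:gamma} over the order gives $|\E\bar H^3|\le37\gamma\lambda v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mgf}]
(a) We may assume $s>0$. Write $\xi\vee e$ for the pinning $\xi$ extended by the values $y_e$. Let $\zeta_t$ be the Markov chain on pinnings, started from the empty pinning, with generator
\[
\mathcal A\Psi(\xi)=\sum_e\E_{\mu^\xi}\big[\phi_e\cdot(\Psi(\xi\vee e)-\Psi(\xi))\big].
\]
Let $h(\xi)$ and $v(\xi)$ be the mean and variance of $H$ under $\mu^\xi$, and let $Z_s(\xi)=\E_{\mu^\xi}e^{sH}$. Then
\[
\partial_sZ_s(\xi)=\sum_e\E_{\mu^\xi}[\phi_eZ_s(\xi\vee e)]=\mathcal AZ_s(\xi)+h(\xi)Z_s(\xi).
\]
The Feynman--Kac formula and Jensen's inequality give $\ln Z_s(\emptyset)\ge\int_0^s\E h(\zeta_t)\,dt$. Direct computation gives $\mathcal Ah=v$ and
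\[
\mathcal Av=\E_{\mu^\xi}(H-h)^3-\sum_e\E_{\mu^\xi}\big[\phi_e\,(\E_{\mu^\xi}[H\mid y_e]-h)^2\big]\ge-(\kappa+\lambda)v\ge-2\kappa v,
\]
where $h$ and $v$ are evaluated at $\xi$, and we used Lemma~\ref{lem:third} and \eqref{eq:a}. Hence $\frac{d}{dt}\E h(\zeta_t)=\E v(\zeta_t)\ge e^{-2\kappa t}v(\emptyset)$. Integrating twice,
\[
\Lambda(s)\ge v\int_0^s(s-t)e^{-2\kappa t}\,dt\ge\frac{s^2v}{2+2\kappa s}.
\]
The last step is the inequality $e^{-x}-1+x\ge x^2/(2+x)$ for $x\ge0$.

(b) Draw $y\sim P$ and run the pinning process of $F$ for time one. Given $\xi_1$, the law of $y$ is the product measure $\mu^{\xi_1}$. By Jensen's inequality and part (a),
\[
\ln\E_Pe^{s(H-\E_PH)}\ge\E\ln\E\big[e^{s(H-\E[H\mid\xi_1])}\mid\xi_1\big]\ge\frac{s^2\,\E\Var(H\mid\xi_1)}{2+2\kappa|s|}.
\]
Now apply Lemma~\ref{lem:gap}.

(c) This is a form of Herbst's argument. Assume $v>0$ and $0<s<1/\kappa$, and let $P=\mu[sH]$. Then $D(s)=\ln\E_Pe^{-s(H-\E_PH)}$ and $D'(s)=s\Var_PH$. Since $\lambda\le\kappa$, part (b) gives
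\[
\frac{D'(s)}{D(s)}\le\frac2s\cdot\frac{1+\kappa s}{1-\kappa s}=\frac2s+\frac{4\kappa}{1-\kappa s}.
\]
Put $p(s)=D(s)/s^2$. Then $p(s)(1-\kappa s)^4$ is nonincreasing and $p(0+)=v/2$. Also $\Lambda(s)=s\int_0^sp$. So both $D(s)$ and $\Lambda(s)$ are at most $\frac12s^2v(1-\kappa s)^{-4}$.

The lower bound on $\Lambda$ is part (a). For the lower bound on $D$, let $\kappa s\le1/4$. Then
\[
\frac{s\,p(s)}{(1-2\kappa s)^4}\ge\int_s^{2s}p=\frac{\Lambda(2s)}{2s}-\frac{\Lambda(s)}s\ge\frac{sv}{1+2\kappa s}-\frac{sv}{2(1-\kappa s)^4}.
\]
All four bounds thus have the form $(1\pm C_0\kappa s)s^2v/2$ on $\kappa s\le1/4$, for an absolute $C_0$. Take $c_0=\min\{1/16,\,1/(4C_0)\}$.
\end{proof}

\section{Projected Stochastic Gradient Ascent}\label{app:sgd}
The estimator uses $\ell_b$ only at points with $|\beta-b|\le3/8$. At such a point we can sample from $P^\xi_{\theta,\beta-b}$ with the following Markov chain. From the current configuration, run the pinning process of $\operatorname{sign}(\beta-b)f$ for time $|\beta-b|$. Then resample from $\mu_\theta$ all nodes that are free both in $\xi$ and in the new pinning $\xi'$.

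By \eqref{eq:posterior}, this chain resamples $y$ from its law given $\xi'$. It is therefore reversible and positive semidefinite, with Dirichlet form $\E\Var(G\mid\xi')$. By Lemma~\ref{lem:gap} its spectral gap is at least $1/2$. Every configuration consistent with $\xi$ has probability at least $e^{-Cn}$. So $O(n+\ln(1/\epsilon))$ steps bring the chain within $\epsilon$ of its target in total variation. Each step evaluates each payoff once.

Taking $\epsilon$ inverse polynomial, we may couple all the samples that we use with exact ones. By \eqref{eq:grad}, we then have unbiased estimates of $\nabla\ell_b$ of norm at most $(2M+1)n$. We use the following standard bound~\cite[Section 6.1]{bubeck}.

\begin{theorem}
Let $g$ be concave on a compact convex set of diameter $\Delta$. Suppose that unbiased estimates of its gradient, of norm at most $G$, are available. Then $N$ steps of projected stochastic gradient ascent, with step size $\Delta/(G\sqrt N)$, produce an average iterate $\bar\eta$ with $\E[\max g-g(\bar\eta)]\le\Delta G/\sqrt N$.
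\end{theorem}

The set $\mathbb B_b$ is a ball times an interval, and $\mathbb S_b$ is a union of at most two balls, so the projections are explicit. By Markov's inequality, polynomially many steps solve all the maximization problems in Steps 1 and 2 to within $1/4$, with any prescribed constant probability.

Step 1 also needs differences $\ell_b(\eta)-\ell_b(\eta')$ between points of $\mathbb B_b$. Such a difference is the mean of $(\eta-\eta')^\top\nabla\ell_b$ at a uniform point of the segment between them. By Hoeffding's inequality, polynomially many gradient estimates determine it to within $1/4$. The whole computation succeeds with probability $99.9\%$ in time polynomial in $n$ and $|E|$.

\end{document}
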